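\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,natbib,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gmax}{G_{\max}}
\newcommand{\numin}{\nu_{\min}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\hat w}
\newcommand{\Qh}{\widehat Q}
\newcommand{\Vh}{\widehat V}
\newcommand{\Ah}{\widehat A}
\newcommand{\Dh}{\widehat D}
\newcommand{\Uh}{\widehat U}
\newcommand{\Yh}{\widehat Y}
\newcommand{\one}{\mathbf{1}}

\title{The Optimal Error Floor of Off-Policy Policy Gradient\\ with State Distribution Correction}
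\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how close to stationarity off-policy policy optimization can get when the state distribution ratio and the critic come from black-box estimators with root mean squared errors $\eps_w$ and $\eps_Q$. The guarantee of Liu et al.\ (2019) leaves a squared gradient of order $\eps_w^2+\eps_Q^2$, and its known doubly robust refinements also need estimates of the derivatives of both functions. We give an algorithm that calls only the two original estimators, at small perturbations of the current policy. Under a standard concentrability condition it reaches a squared gradient of order $H^2\eps_w^2\eps_Q^2\log^2(1/(\eps_w\eps_Q))$, where $H$ is the effective horizon, whatever the number of policy parameters. For small, polynomially related errors we prove a matching lower bound for every algorithm that learns from transitions, so both the horizon factor and the logarithm are necessary. We also determine the larger floor that applies when the estimators can only be called inside the policy class.
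\end{abstract}

\section{INTRODUCTION}

Improving a decision policy from logged data requires two counterfactual quantities: how often a new policy would visit each state, and how valuable its actions would be there. In a large state space neither is learned exactly. Their errors persist however many optimization steps we take, and they limit the quality of the final policy. In this paper we ask what that limit is.

Our starting point is the OPPOSD algorithm of \citet{liu2019}, which multiplies an estimated state distribution ratio by an estimated critic to form a policy gradient. Their main result, Theorem~3, bounds the average squared gradient of the return by a vanishing optimization term plus an \emph{error floor} of order $\eps_w^2+\eps_Q^2$. The worse of the two estimators thus decides the outcome. Policy \emph{evaluation} is more forgiving, since doubly robust estimators have bias $O(\eps_w\eps_Q)$. One cannot simply differentiate such an estimator, however. A ratio or critic that is accurate at every policy can still have a meaningless derivative with respect to the policy.

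We show that the missing information can be recovered from further calls to the same two estimators. Our algorithm, PROBE, evaluates adaptively chosen policies within total variation $1/(4H)$ of the current one, where $H=1/(1-\gamma)$. Together with a lower bound, its analysis identifies the best possible floor as
\begin{equation}\label{eq:floor}
\Theta\Big(\min\Big\{L\,\eps_w\eps_Q,\ \ \gmax^2H^2\,\eps_w^2\eps_Q^2\log^2(1/\eps_Q)\Big\}\Big)
\end{equation}
for bounded coverage constants and small, polynomially related errors (Corollary~\ref{cor:floor}). Here $L$ is the smoothness of the return and $\gmax$ bounds the gradients of the action probabilities. When $\eps_w=\eps_Q=\eps$, the floor falls from $\eps^2$ to $\eps^4\log^2(1/\eps)$, and the pure product rate $\eps^4$ is unattainable. When either estimator is exact, the floor vanishes. Leaving the policy class is necessary for this gain: if the estimators are accurate only inside the class, the best floor for equal errors remains of order $\eps^2$.

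\paragraph{Related Work}
The closest results are the doubly robust policy gradients of \citet{kallus2020} and \citet{xu2021}. They use four estimated functions: the ratio $w$, the critic $Q$, and the derivatives $\nabla_\theta w$ and $\nabla_\theta Q$. Their bias pairs the error in $w$ with the error in $\nabla_\theta Q$, and the error in $Q$ with the error in $\nabla_\theta w$. If only $w$ and $Q$ are known to be accurate, these bounds are again first order. Our final estimator has the same algebraic form as theirs. What is new is the construction of substitutes for the derivatives, with optimal amplification of the errors. \citet{huang2022} analyze ratio-corrected optimization with linear function classes, and their floor is additive in the misspecification errors. More recent doubly robust results treat derivatives at the logging policy \citep{lai2026} and one-step policy learning \citep{bibaut2026}.

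The product bias for policy values is shown by \citet{tang2020} and \citet{kallus2022}. \citet{huang2020} derive on-policy gradient estimators as limits of finite differences of value estimators. Policy advantages and small mixture updates come from \citet{kakade2002}. We remove the dependence on dimension with a theorem of \citet{kashin1977}, whose use for controlling coefficient errors was developed by \citet{lyubarskii2010}. Our lower bound is structure-agnostic in the sense of \citet{balakrishnan2023}; see also \citet{jin2025}. It uses the hidden random signs that are standard in that literature \citep{robins2009}. We combine them with a long chain of decisions, which produces the factor $H\log(1/\eps_Q)$.

\section{PRELIMINARIES}

We consider a discounted MDP with measurable state space $\cS$, finite action space $\cA$, rewards in $[0,1]$, initial distribution $p_0$ and discount $\gamma\in(0,1)$. A stationary policy $\pi$ has value functions $V^\pi,Q^\pi\in[0,H]$ and return $R^\pi=(1-\gamma)\E_{p_0}V^\pi\in[0,1]$. Its state distribution is $d^\pi=(1-\gamma)\sum_t\gamma^td_t^\pi$, where $d_t^\pi$ is the law of the state at time $t$. We optimize over $\Pi_0=\{\pi_\theta:\theta\in\R^d\}$ and write $R^\theta$ for $R^{\pi_\theta}$. The \emph{nearby policies} are
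\[
\Pi_1=\Big\{\pi:\ \pi\ge\big(1-\tfrac1{4H}\big)\pi_\theta\text{ pointwise, for some }\theta\Big\}.
\]

Data come from a known behavior policy $\nu$ with $\nu(a|s)\ge\numin>0$. A \emph{sample} is a tuple $(s_0,s,a,r,s')$, where $s_0\sim p_0$ and, independently, $s\sim d^\nu$, $a\sim\nu(\cdot|s)$, and $(r,s')$ is generated by the MDP. Each iteration uses a fresh mini-batch of $n$ independent samples, whose average we denote by $\E_n$. Let $w^\pi=d^\pi/d^\nu$ and $\rho_\pi=\pi/\nu$. For functions of $s$ or $(s,a)$, the symbols $\norm\cdot$ and $\ip\cdot\cdot$ refer to $L^2$ of the data distribution. The Euclidean norm is $\norm\cdot_2$.

If $\Delta$ is a policy or a difference of policies, we write $q(s,\Delta)=\sum_a\Delta(a|s)q(s,a)$. We also set $(Pf)(s,a)=\E[f(s')|s,a]$, $P_\Delta f=(Pf)(\cdot,\Delta)$ and $T_\pi=I-\gamma P_\pi$.

\begin{definition}
An \emph{evaluator} takes a policy $\pi$ and returns functions $\wh^\pi:\cS\to[0,\infty)$ and $\Qh^\pi:\cS\times\cA\to[0,H]$. It is $(\eps_w,\eps_Q)$-\emph{accurate on} $\Pi$ if $\norm{\wh^\pi-w^\pi}\le\eps_w$ and $\norm{\Qh^\pi-Q^\pi}\le\eps_Q$ for every $\pi\in\Pi$.
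\end{definition}

We write $\Vh^\pi=\Qh^\pi(\cdot,\pi)$. The evaluator may be trained on separate data or chosen by an adversary, and its answers need not be continuous in $\pi$. They are fixed before the current mini-batch is drawn.

\section{A POLICY GRADIENT ESTIMATOR FROM POLICY ADVANTAGES}

By the policy gradient theorem \citep{sutton2000}, $\nabla R^\theta=\E_{d^{\pi_\theta}}\sum_a\nabla\pi_\theta(a|s)Q^{\pi_\theta}(s,a)$. Estimating each coordinate separately would multiply the squared bias by $d$. We first remove this loss and then examine the scalar problem that remains.

\paragraph{Reducing the Gradient to Scalars}
The \emph{policy advantage} of $\pi'$ over $\pi$ is $D(\pi,\pi')=\ip{w^\pi}{Q^\pi(\cdot,\pi'-\pi)}$. We express the gradient through $2d+1$ such numbers, using the following classical result.

\begin{theorem}[\citealp{kashin1977}]
There is a universal constant $\kappa$ such that for every $d$ there are $u_1,\dots,u_M\in\R^d$, with $M=2d$, satisfying $\frac1M\sum_iu_iu_i^\top=I$ and $\frac1M\sum_i|u_i^\top x|\ge\norm x_2/\kappa$ for all $x\in\R^d$.
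\end{theorem}

The convex set $\{\frac1M\sum_i\beta_iu_i:|\beta_i|\le\kappa\}$ therefore has support function at least $\norm x_2$, so it contains the unit ball. Suppose $\norm{\nabla\pi_\theta(a|s)}_2\le\gmax$. Let $\beta(s,a)\in[-\kappa,\kappa]^M$ be the least-norm solution of $\frac1M\sum_i\beta_i(s,a)u_i=\nabla\pi_\theta(a|s)/\gmax$, and let $\bar\beta_i(s)$ be the average of $\beta_i(s,\cdot)$ over actions. Define the policies
\begin{equation}\label{eq:directions}
\pi_0'(a|s)=\frac1{|\cA|},\qquad \pi_i'(a|s)=\frac1{|\cA|}\Big(1+\frac{\beta_i(s,a)-\bar\beta_i(s)}{2\kappa}\Big),\quad i=1,\dots,M.
\end{equation}

\begin{theorem}\label{thm:reduction}
Given any estimates $\Dh_i$ of $D_i=D(\pi_\theta,\pi_i')$, the vector
\begin{equation}\label{eq:zeta}
\zeta=\frac{2\kappa|\cA|\gmax}{M}\sum_{i=1}^Mu_i(\Dh_i-\Dh_0)
\end{equation}
satisfies $\E\norm{\zeta-\nabla R^\theta}_2^2\le16\kappa^2|\cA|^2\gmax^2\max_i\E(\Dh_i-D_i)^2$.
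\end{theorem}

The proof is in Appendix~\ref{app:reduction}.

\paragraph{Removing the First-Order Errors}
Fix $\pi=\pi_\theta$ and $\pi'$, and let $\Delta=\pi'-\pi$. For a function $c:\cS\to[0,\frac1{4H}]$, the \emph{probe} $\pi_c=\pi+c\Delta$ belongs to $\Pi_1$. A subscript $c$ marks the quantities of $\pi_c$, so the subscript $0$ marks those of $\pi$. Let $A_c=Q_c(\cdot,\Delta)$ and $\Ah_c=\Qh_c(\cdot,\Delta)$, both with values in $[-H,H]$. Then
\begin{equation}\label{eq:decomp}
D(\pi,\pi')=\ip{\wh_0}{\Ah_0}+\ip{w_0-\wh_0}{\Ah_0}+\ip{\wh_0}{A_0-\Ah_0}+\ip{w_0-\wh_0}{A_0-\Ah_0}.
\end{equation}
The first term is the plug-in estimate and the last is a product of errors. We need to estimate the two in the middle.

For a known function $U$, the quantity $\ip{w_0-\wh_0}{T_\pi U}$ has an unbiased estimate, because $\ip{w_0}{T_\pi U}=(1-\gamma)\E_{p_0}U$. So the second term calls for a function $\Uh$ with $T_\pi\Uh\approx\Ah_0$. The third term calls for a weight $\Yh(s,a)$ on the temporal difference errors of the critic. Given both, we use
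\begin{align}\label{eq:Dhat}
\Dh=\E_n\Big[&\wh_0(s)\Ah_0(s)+(1-\gamma)\Uh(s_0)-\wh_0(s)\big(\Uh(s)-\gamma\rho_0(s,a)\Uh(s')\big)\nonumber\\
&+\Yh(s,a)\big(r+\gamma\Vh_0(s')-\Qh_0(s,a)\big)\Big].
\end{align}
This is the form used by \citet{kallus2020} and \citet{xu2021}, with $\Uh$ and $\Yh$ in place of estimated derivatives.

\section{ALGORITHM: PROBE}

How can $\Uh$ and $\Yh$ be obtained from the evaluator? A finite difference with a short step amplifies its errors, while a long step introduces curvature. We take steps that are nearly of order $1/H$, and cancel the curvature state by state.

For $\Uh$ we use the exact identity $T_\pi(V_c-V_0)=cA_c$. It suffices to write $\Ah_0$ as a combination of functions $cA_c$ with small total weight. We keep a residual $b_j\Ah_0$ and probe only the states where it is large. Up to estimation error, the advantage on those states then moves by at most half its size, so each probe shrinks the residual by a constant factor.

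For $\Yh$ we write $\wh_0$ as a combination of functions $cw_c$. A probe that deviates with probability at most $1/(4HN)$ keeps half of the visitation mass of the first $2HN$ steps. We can therefore keep probing a state until its accumulated weight reaches a target. Algorithm~\ref{alg:probe} gives both procedures. All operations on functions are pointwise.

\begin{algorithm}[htb]
\caption{PROBE}\label{alg:probe}
\begin{algorithmic}[1]
\REQUIRE Evaluator, initial parameter $\theta_1$, smoothness $L$, positive integers $K,N,n$
\FOR{$k=1,\dots,K$}
\STATE Set $\pi=\pi_{\theta_k}$ and call the evaluator at $\pi$
\FOR{each policy $\pi'$ in \eqref{eq:directions}}
\STATE $b_0\equiv1$, \ $X_0\equiv0$
\FOR{critic probes $j=0,\dots,N-1$}
\STATE $\ell_j=H(3/4)^j$, \ $x_j=b_j\one\{b_j|\Ah_0|>\ell_j/2\}$, \ $c_j=x_j/(8H)$
\STATE Call the evaluator at $\pi_{c_j}$, and let $\widetilde A_j$ be $\Ah_{c_j}$ clipped to $[\Ah_0-\ell_j/4,\ \Ah_0+\ell_j/4]$
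\STATE $b_{j+1}=b_j-x_j\widetilde A_j/(2\Ah_0)$ where $x_j>0$, and $b_{j+1}=b_j$ elsewhere
\ENDFOR
\FOR{ratio probes $i=1,\dots,n$}
\STATE $B_i=\{s:X_{i-1}(s)<n\wh_0(s)/2\}$, \ $c_i'=\one_{B_i}/(4HN)$
\STATE Call the evaluator at $\pi_{c_i'}$, and set $\widetilde w_i=\max\{\wh_{c_i'},\wh_0/2\}$, \ $X_i=X_{i-1}+\one_{B_i}\widetilde w_i$
\ENDFOR
\STATE $\Uh=4H\sum_j(\Vh_{c_j}-\Vh_0)$, \ $\Yh=\frac{8HN}n\sum_i(\wh_{c_i'}\rho_{c_i'}-\wh_0\rho_0)$
\ENDFOR
\STATE Draw $n$ samples, compute \eqref{eq:Dhat} for each $\pi'$, and form $\zeta_k$ by \eqref{eq:zeta}
\STATE $\theta_{k+1}=\theta_k+\zeta_k/L$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We also study a non-adaptive variant, which makes fewer calls and needs less coverage. It uses the standard doubly robust value estimate
\begin{equation}\label{eq:Rhat}
\widehat R(\pi)=\E_n\big[(1-\gamma)\Vh^\pi(s_0)+\wh^\pi(s)\rho_\pi(s,a)\big(r+\gamma\Vh^\pi(s')-\Qh^\pi(s,a)\big)\big].
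\end{equation}
Take the constant probes $t_j=\frac1{8H}\big(1-\cos(j\pi/N)\big)$ for $j=0,\dots,N$, which are the Chebyshev nodes of $[0,\frac1{4H}]$. Let $\varphi_j$ be their Lagrange basis polynomials. The \emph{interpolation variant} replaces \eqref{eq:Dhat} by $\Dh=\sum_j\varphi_j'(0)\widehat R(\pi_{t_j})$.

\section{CONVERGENCE RESULT}

We first show that the additive floor of OPPOSD belongs to the algorithm and not only to its analysis. We then state our guarantees and the lower bounds that match them.

\paragraph{A hard example for OPPOSD}
Take two equally likely absorbing states that share one action distribution. One state prefers the first action by a margin of $1$, and the other prefers the second by $1-\eps$. Appendix~\ref{app:example} shows that an error of size $\eps$ in either estimator makes the expected OPPOSD update vanish everywhere, even when the other estimator is exact. The true squared gradient at the starting point is $\eps^2/16$. PROBE has no floor in either case.

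\paragraph{Convergence results for PROBE}
We state our conditions relative to a set $\Pi\supseteq\Pi_0$ of policies.

\begin{assumption}\label{as:main}
The following hold for all $s$, $a$ and $\theta$.
\begin{enumerate}[nolistsep]
\item $\pi_\theta(a|s)$ is differentiable in $\theta$, with $\norm{\nabla\pi_\theta(a|s)}_2\le\gmax$.
\item $\nu(a|s)\ge\numin$.
\item $\nabla R^\theta$ is $L$-Lipschitz.
\item $\norm{w^\pi}\le\sigma_w$ for all $\pi\in\Pi$, and the evaluator is $(\eps_w,\eps_Q)$-accurate on $\Pi$.
\end{enumerate}
\end{assumption}

Write $\sigma=\sigma_w+\eps_w\ge1$ and $\delta=\eps_w\eps_Q/\numin$. With $\Pi=\Pi_0$ this is the setting of \citet{liu2019}, with errors bounded uniformly over the class. Their argument bounds the average squared gradient of OPPOSD by\footnote{Their printed statement omits the factor $L$ and the mini-batch variance. Appendix~\ref{app:weak} derives this version.}
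\begin{equation}\label{eq:old}
\frac{2L}K+\frac{\gmax^2}{\numin^2}\Big((H\eps_w+\sigma\eps_Q)^2+\frac{H^2\sigma^2}n\Big).
\end{equation}

\begin{assumption}\label{as:restart}
For every $\pi\in\Pi_1$, the discounted state distribution of $\pi$ started from $d^\nu$ is at most $C\,d^\nu$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main} with $\Pi=\Pi_1$ and Assumption~\ref{as:restart}, PROBE satisfies
\[
\frac1K\sum_{k=1}^K\E\norm{\nabla R^{\theta_k}}_2^2\le\frac{2L}K+O\Big(|\cA|^2\gmax^2\Big[(H^2N^2+C)\,\delta^2+H^2\sigma^2\big(\tfrac34\big)^{2N}+\frac{H^4N^2\sigma^2}{n\numin}\Big]\Big),
\]
where $O(\cdot)$ hides a universal constant.
\end{theorem}

If $0<\eps_w\eps_Q<1$, the choice $N=\lceil4\log(\sigma/(\eps_w\eps_Q))\rceil$ absorbs the second term in brackets into the first. If $\eps_w\eps_Q=0$, the choice $N=\lceil2\log(2n)\rceil$ makes the whole bound vanish as $K,n\to\infty$. The proof is in Appendix~\ref{app:main}.

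Theorem~\ref{thm:main} asks for two things beyond the setting of \citet{liu2019}. One is Assumption~\ref{as:restart}, a concentrability condition that \citet{huang2022} also impose, there on the policy class. The other is that accuracy and coverage extend to nearby policies. The next theorem drops these in turn.

\begin{theorem}\label{thm:weak}
Assumption~\ref{as:restart} is not needed for the following bounds.
\begin{enumerate}[label=(\alph*),nolistsep]
\item Under Assumption~\ref{as:main} with $\Pi=\Pi_1$, the interpolation variant satisfies
\[
\frac1K\sum_{k=1}^K\E\norm{\nabla R^{\theta_k}}_2^2\le\frac{2L}K+O\Big(|\cA|^2\gmax^2H^2N^4\Big[\delta^2+4^{-N}+\frac{H^2\sigma^2}{n\numin}\Big]\Big).
\]
\item Let Assumption~\ref{as:main} hold with $\Pi=\Pi_0$, and let $\mathcal N$ be a finite $h$-net of the ball of radius $\sqrt{2/L}$ about the origin. If $\theta_{k+1}$ maximizes $\widehat R(\pi_\theta)$ over $\theta\in\theta_k+\mathcal N$, then
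\[
\frac1K\sum_{k=1}^K\E\norm{\nabla R^{\theta_k}}_2^2\le\frac{2L}K+L^2h^2+8L\delta+8LH\sigma\sqrt{\frac{|\mathcal N|}{n\numin}}.
\]
\end{enumerate}
\end{theorem}

Dropping Assumption~\ref{as:restart} thus costs at most one more logarithm in the gradient norm. Part (b) combines the known product bias with the usual accuracy of search under noisy function values \citep[cf.][]{berahas2022}. It is not efficient in $d$, and we include it to locate the floor. The proof is in Appendix~\ref{app:weak}.

\paragraph{Lower bounds}
Here an algorithm may be randomized and computationally unbounded. It knows $\cS$, $\cA$, $\gamma$, $\nu$, the policy class and all constants. It receives $n$ samples in total, calls the evaluator as often as it likes, and outputs a parameter $\hat\theta$.

\begin{theorem}\label{thm:lower}
There is a universal $c_*>0$ with the following property. Let $\gamma\ge1/2$, $0<\eps_w\le H^{-1/2}$, $0<\eps_Q\le1/(8H)$, $L,\gmax>0$ and $n,d\ge1$. For every algorithm and each case below, there is a finite MDP with two actions, $\numin=1/2$, $\sigma_w=2$ and $C=4$, together with a policy class and an evaluator, such that Assumptions~\ref{as:main} and~\ref{as:restart} hold and:
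\begin{enumerate}[label=(\alph*),nolistsep]
\item with $\Pi$ the set of all stationary policies,
\[
\E\norm{\nabla R^{\hat\theta}}_2^2\ge c_*\min\Big\{L\eps_w\eps_Q,\ \gmax^2H^2\eps_w^2\eps_Q^2\log^2\frac1{H\eps_Q}\Big\};
\]
\item with $\Pi=\Pi_0$,
\[
\E\norm{\nabla R^{\hat\theta}}_2^2\ge c_*\min\big\{L\eps_w\eps_Q,\ \gmax^2(\eps_w^2+\eps_Q^2)/H^2\big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Define the \emph{optimal floor} as the infimum, over sample sizes and algorithms, of the worst-case value of $\E\norm{\nabla R^{\hat\theta}}_2^2$ under Assumptions~\ref{as:main} and~\ref{as:restart} in dimension $d$.

\begin{corollary}\label{cor:floor}
Fix $\numin\le1/2$, $\sigma_w\ge2$, $C\ge4$ and $p\ge1$. Let $\gamma\ge1/2$, $0<\eps_Q\le1/(4H^2)$ and $\eps_Q^p\le\eps_w\le H^{-1/2}$. For $\Pi=\Pi_1$, and also for $\Pi$ the set of all stationary policies, the optimal floor is \eqref{eq:floor}, with constants depending only on $\numin,\sigma_w,C,p$. For $\Pi=\Pi_0$ it is $\Theta(\min\{L\eps_w\eps_Q,\ \gmax^2(\eps_w^2+\eps_Q^2)\})$, with constants that may also depend on $\gamma$.
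\end{corollary}

Indeed, in this range $\log(\sigma/(\eps_w\eps_Q))$ and $\log(1/(H\eps_Q))$ are both of order $\log(1/\eps_Q)$, and $|\cA|\le1/\numin$. The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:weak}(b) and from \eqref{eq:old}, by returning a uniformly random iterate. The lower bounds are Theorem~\ref{thm:lower}.

\section{DISCUSSION}

We have determined how errors in the state distribution ratio and the critic limit off-policy policy gradient methods. Calls at nearby policies make the gradient error second order without any derivative estimates. Their price is a factor $H\log(1/\eps_Q)$ over the product of the errors, and no algorithm avoids it.

Our optimality claim concerns the floor. We have not optimized the sample size or the number of evaluator calls, which is $O(d(N+n))$ per iteration for PROBE and $O(dN)$ for the interpolation variant. We leave open the sharp dependence on $\numin$. We also leave open the exact logarithm without Assumption~\ref{as:restart}, or when $\eps_w$ is superpolynomially smaller than $\eps_Q$. Finally, our lower bounds are for independent transitions and state spaces that grow with $n$. Whole trajectories or additional structure can supply more information.

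\appendix

\section{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}

\begin{proof}
Since $\sum_a\nabla\pi_\theta(a|s)=0$, we have $\sum_i\bar\beta_i(s)u_i=0$. Hence
\[
\frac1M\sum_iu_i(\pi_i'-\pi_0')(a|s)=\frac{\nabla\pi_\theta(a|s)}{2\kappa|\cA|\gmax}.
\]
By the policy gradient theorem, \eqref{eq:zeta} equals $\nabla R^\theta$ when every $\Dh_i=D_i$. For a unit vector $x$ and any $y\in\R^M$, Cauchy--Schwarz and $\frac1M\sum_i(u_i^\top x)^2=1$ give $\frac1M\sum_i(u_i^\top x)y_i\le(\frac1M\sum_iy_i^2)^{1/2}$. Thus $\norm{\frac1M\sum_iu_iy_i}_2^2\le\frac1M\sum_iy_i^2$. Apply this with $y_i=(\Dh_i-D_i)-(\Dh_0-D_0)$, for which $\E y_i^2\le4\max_l\E(\Dh_l-D_l)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with the usual ascent inequality \citep[cf.][]{ghadimi2013} and then bound the gradient error that appears in it.

\begin{lemma}\label{lem:ascent}
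If $\nabla R^\theta$ is $L$-Lipschitz and $\theta_{k+1}=\theta_k+\zeta_k/L$, then
\[
\frac1K\sum_{k=1}^K\norm{\nabla R^{\theta_k}}_2^2\le\frac{2L}K+\frac1K\sum_{k=1}^K\norm{\zeta_k-\nabla R^{\theta_k}}_2^2.
\]
\end{lemma}
\begin{proof}
With $g=\nabla R^\theta$, smoothness gives, for every $u\in\R^d$,
\begin{equation}\label{eq:smooth}
R^{\theta+u}\ge R^\theta+\frac{\norm g_2^2}{2L}-\frac L2\norm{u-g/L}_2^2.
\end{equation}
Take $u=\zeta_k/L$, sum over $k$, and use $R^\theta\in[0,1]$.
\end{proof}

We use the standard flow and performance difference identities. For bounded $f$ and policies $\pi,\tilde\pi$,
\begin{gather}
\ip{w^\pi}{T_\pi f}=(1-\gamma)\E_{p_0}f,\label{eq:flow}\\
T_\pi(V^{\tilde\pi}-V^\pi)=Q^{\tilde\pi}(\cdot,\tilde\pi-\pi),\qquad T_{\tilde\pi}(V^{\tilde\pi}-V^\pi)=Q^\pi(\cdot,\tilde\pi-\pi).\label{eq:pdl}
\end{gather}
Applying \eqref{eq:flow} to $\nu$ and $f^2$ gives $\gamma\E f(s')^2\le\norm f^2$, so $\norm{\gamma Pf}\le\norm f$. Since $\sum_a\pi(a|s)^2/\nu(a|s)\le1/\numin$, we also have
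\begin{equation}\label{eq:norms}
\norm{f\rho_\pi}\le\frac{\norm f}{\sqrt{\numin}},\quad
\norm{q(\cdot,\pi)}\le\frac{\norm q}{\sqrt{\numin}},\quad
\norm{\gamma P_\pi f}\le\frac{\norm f}{\sqrt{\numin}},\quad
\norm{T_\pi f}\le\frac{2\norm f}{\sqrt{\numin}}.
\end{equation}
The operator $(1-\gamma)T_\pi^{-1}$ is a Markov kernel. Hence $\norm{T_\pi^{-1}f}_\infty\le H\norm f_\infty$, and Jensen's inequality with Assumption~\ref{as:restart} gives
\begin{equation}\label{eq:resolvent}
\norm{T_\pi^{-1}f}\le H\sqrt C\,\norm f\qquad(\pi\in\Pi_1).
\end{equation}

Now fix an iteration and a policy $\pi'$, and condition on everything except the current mini-batch. Let $e=A_0-\Ah_0$ and $\eta=2\eps_Q/\sqrt{\numin}$. Then $|e|\le2H$. By \eqref{eq:norms}, $\norm{\Ah_c-A_c}\le\eta$ for every probe, and in particular $\norm e\le\eta$.

\begin{lemma}[Critic probes]\label{lem:critic}
$\norm{T_\pi\Uh-\Ah_0}\le(18HN+\sqrt C)\,\eps_Q/\numin+H(3/4)^N$.
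\end{lemma}
\begin{proof}
We claim that $0\le b_j\le1$ and $b_j|\Ah_0|\le\ell_j$. This holds for $j=0$. Where $x_j=0$, we have $b_{j+1}|\Ah_0|\le\ell_j/2\le\ell_{j+1}$. Where $x_j>0$, we have $|\Ah_0|>\ell_j/2$, so clipping ensures $\widetilde A_j/\Ah_0\in[\frac12,\frac32]$ and $b_{j+1}\in[\frac14b_j,\frac34b_j]$. This proves the claim. It also shows that $b_j-b_{j+1}\ge x_j/4$, whence
\begin{equation}\label{eq:overlap}
\sum_jx_j^2\le\sum_jx_j\le4\quad\text{pointwise}.
\end{equation}
Summing the identities $(b_j-b_{j+1})\Ah_0=x_j\widetilde A_j/2$ gives $\Ah_0=\frac12\sum_jx_j\widetilde A_j+b_N\Ah_0$. For $U=4H\sum_j(V_{c_j}-V_0)$, the first identity in \eqref{eq:pdl} gives $T_\pi U=\frac12\sum_jx_jA_{c_j}$. Therefore
\begin{equation}\label{eq:TU}
\norm{T_\pi U-\Ah_0}\le\frac12\Big\|\sum_jx_j(A_{c_j}-\widetilde A_j)\Big\|+\ell_N.
\end{equation}

We next show that clipping does little harm. By the second identity in \eqref{eq:pdl}, $A_c-A_0=\gamma P_\Delta(V_c-V_0)=\gamma P_\Delta T_{\pi_c}^{-1}(cA_0)$. Thus $A_{c_j}=\Ah_0+y_j+e+z_j$, where
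\[
y_j=\gamma P_\Delta T_{\pi_{c_j}}^{-1}(c_j\Ah_0),\qquad z_j=\gamma P_\Delta T_{\pi_{c_j}}^{-1}(c_je).
\]
Since $|c_j\Ah_0|\le\ell_j/(8H)$, we have $|y_j|\le\ell_j/4$. So $A_{c_j}$ is within $|e|+|z_j|$ of the clipping interval. Clipping is $1$-Lipschitz, and hence
\[
|\widetilde A_j-A_{c_j}|\le|\Ah_{c_j}-A_{c_j}|+|e|+|z_j|.
\]
By \eqref{eq:norms} and \eqref{eq:resolvent}, $\norm{z_j}\le\frac14\sqrt{C/\numin}\,\norm{x_je}$. Pointwise Cauchy--Schwarz and two uses of \eqref{eq:overlap} give
\[
\Big\|\sum_jx_j|z_j|\Big\|^2\le4\sum_j\norm{z_j}^2\le\frac C{4\numin}\sum_j\norm{x_je}^2\le\frac{C\eta^2}{\numin}.
\]
The right side of \eqref{eq:TU} is therefore at most
\[
N\eta+\tfrac12\eta\sqrt{C/\numin}+\ell_N\le(2N+\sqrt C)\,\eps_Q/\numin+\ell_N.
\]
Finally, \eqref{eq:norms} gives $\norm{\Uh-U}\le8HN\eps_Q/\sqrt{\numin}$, and so $\norm{T_\pi(\Uh-U)}\le16HN\eps_Q/\numin$.
\end{proof}

Let $q=Q_0-\Qh_0$ and $v=q(\cdot,\pi)$. By the Bellman equation, the mean temporal difference error is
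\[
\psi(s,a):=\E[r+\gamma\Vh_0(s')-\Qh_0(s,a)\mid s,a]=(q-\gamma Pv)(s,a),
\]
and $\norm\psi\le2\eps_Q/\sqrt{\numin}$.

\begin{lemma}[Ratio probes]\label{lem:ratio}
$|\ip\Yh\psi-\ip{\wh_0}e|\le(32HN+6)\delta+2H\exp(-2N)+6H\sigma/\sqrt n$.
\end{lemma}
\begin{proof}
For every probe, \eqref{eq:flow} gives
\[
\ip{w_c\rho_c}\psi=\ip{w_c}{q(\cdot,\pi_c-\pi)+T_{\pi_c}v}=\ip{cw_c}e+(1-\gamma)\E_{p_0}v.
\]
So $Y=\frac{8HN}n\sum_i(w_{c_i'}\rho_{c_i'}-w_0\rho_0)$ satisfies $\ip Y\psi=\frac2n\sum_i\ip{\one_{B_i}w_{c_i'}}e$. Also $\norm{\Yh-Y}\le16HN\eps_w/\sqrt{\numin}$, and thus
\begin{equation}\label{eq:r1}
\Big|\ip\Yh\psi-\frac2n\sum_i\ip{\one_{B_i}w_{c_i'}}e\Big|\le32HN\delta.
\end{equation}

Let $\bar w$ be the density of $(1-\gamma)\sum_{t>2HN}\gamma^td_t^\pi$ with respect to $d^\nu$. Then $\E\bar w\le\gamma^{2HN}\le\exp(-2N)$. Since $\pi_{c_i'}\ge(1-\frac1{4HN})\pi$, the state distribution of this probe at any time $t\le2HN$ is at least $(1-\frac t{4HN})d_t^\pi\ge d_t^\pi/2$. Hence $w_{c_i'}\ge(w_0-\bar w)/2$, and
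\[
|\widetilde w_i-w_{c_i'}|\le|\wh_{c_i'}-w_{c_i'}|+(\wh_0/2-w_{c_i'})_+\le|\wh_{c_i'}-w_{c_i'}|+\tfrac12|\wh_0-w_0|+\tfrac12\bar w.
\]
Pair the first two terms on the right with $\norm e\le\eta$, and the last with $|e|\le2H$. As $X_n=\sum_i\one_{B_i}\widetilde w_i$, we obtain
\begin{equation}\label{eq:r2}
\Big|\frac2n\sum_i\ip{\one_{B_i}w_{c_i'}}e-\frac2n\ip{X_n}e\Big|\le3\eps_w\eta+2H\E\bar w\le6\delta+2H\exp(-2N).
\end{equation}

A state gains at least $\wh_0/2$ in each round until it reaches its target, and gains nothing afterwards. So $0\le X_n-n\wh_0/2\le\max_i\widetilde w_i$. Since $\norm{\widetilde w_i}\le3\sigma/2$,
\begin{equation}\label{eq:r3}
\Big|\frac2n\ip{X_n}e-\ip{\wh_0}e\Big|\le\frac2n\Big(\sum_i\norm{\widetilde w_i}^2\Big)^{1/2}\cdot2H\le\frac{6H\sigma}{\sqrt n}.
\end{equation}
Adding \eqref{eq:r1}--\eqref{eq:r3} proves the lemma.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}}
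By \eqref{eq:flow}, $\E\Dh=\ip{\wh_0}{\Ah_0}+\ip{w_0-\wh_0}{T_\pi\Uh}+\ip\Yh\psi$. Subtract \eqref{eq:decomp}, whose last term is at most $\eps_w\eta\le2\delta$ in absolute value. Lemmas~\ref{lem:critic} and~\ref{lem:ratio} give
\[
|\E\Dh-D(\pi,\pi')|\le(58HN+\sqrt C)\,\delta+3H\sigma(3/4)^N+6H\sigma/\sqrt n.
\]
For the variance, note that $|\Uh|\le4H^2N$, $\norm\Yh\le16HN\sigma/\sqrt{\numin}$ and $|r+\gamma\Vh_0(s')-\Qh_0(s,a)|\le H$. The expression averaged in \eqref{eq:Dhat} therefore has $L^2$ norm at most $29H^2N\sigma/\sqrt{\numin}$. Hence
\[
\E\big(\Dh-D(\pi,\pi')\big)^2=O\Big((H^2N^2+C)\delta^2+H^2\sigma^2(3/4)^{2N}+\frac{H^4N^2\sigma^2}{n\numin}\Big).
\]
This holds for each $\pi'$ at each iteration. Theorem~\ref{thm:reduction} and Lemma~\ref{lem:ascent} complete the proof.\qed

\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

We first recall the error of \eqref{eq:Rhat}. By \eqref{eq:flow}, its bias is $\ip{\wh^\pi-w^\pi}{T_\pi(V^\pi-\Vh^\pi)}$. The averaged expression has $L^2$ norm at most $1+H\sigma/\sqrt{\numin}$. So for $\pi\in\Pi$, \eqref{eq:norms} gives
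\begin{equation}\label{eq:dr}
|\E\widehat R(\pi)-R^\pi|\le2\delta,\qquad\operatorname{Var}\widehat R(\pi)\le\frac{4H^2\sigma^2}{n\numin}.
\end{equation}

\paragraph{Part (a)}
For a constant $t\in[0,\frac1{4H}]$ we have $T_{\pi_t}=(I-t\gamma P_\Delta T_\pi^{-1})T_\pi$. The operator $t\gamma P_\Delta T_\pi^{-1}$ has norm at most $2Ht\le1/2$ on bounded functions. By \eqref{eq:pdl}, a Neumann series and \eqref{eq:flow},
\[
R^{\pi_t}=R^\pi+\sum_{l\ge1}t^l\,\ip{w_0}{(\gamma P_\Delta T_\pi^{-1})^{l-1}A_0}.
\]
The coefficient of $t$ is $D(\pi,\pi')$, and the $l$th term is at most $2^{-l}$ in absolute value. Thus $R^{\pi_t}$ is within $2^{-N}$ of a polynomial $f$ of degree at most $N$ with $\sum_j\varphi_j'(0)f(t_j)=f'(0)=D(\pi,\pi')$.

It remains to bound the weights, as in Markov's inequality for polynomials. The product formula for $\varphi_j$ shows that $\varphi_j'(0)$ has sign $(-1)^{j-1}$. Let $\mathcal T_N$ be the Chebyshev polynomial of degree $N$. The polynomial $-\mathcal T_N(1-8Ht)$ equals $(-1)^{j-1}$ at $t_j$ and has derivative $8HN^2$ at zero. Hence $\sum_j|\varphi_j'(0)|=8HN^2$. By \eqref{eq:dr} and Minkowski's inequality, the root mean squared error of $\Dh$ is at most
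\[
8HN^2\Big(2\delta+2^{-N}+\frac{2H\sigma}{\sqrt{n\numin}}\Big).
\]
Now apply Theorem~\ref{thm:reduction} and Lemma~\ref{lem:ascent}.

\paragraph{Part (b)}
Let $g=\nabla R^{\theta_k}$. Taking $u=g/L$ in \eqref{eq:smooth} shows that $\norm{g/L}_2\le\sqrt{2/L}$, so some $u\in\mathcal N$ is within $h$ of $g/L$. Let $Z_k$ be the largest absolute error of $\widehat R$ on $\theta_k+\mathcal N$. Then
\[
R^{\theta_{k+1}}\ge R^{\theta_k}+\frac{\norm g_2^2}{2L}-\frac{Lh^2}2-2Z_k.
\]
By \eqref{eq:dr}, $\E Z_k\le2\delta+2H\sigma\sqrt{|\mathcal N|/(n\numin)}$. Summing over $k$ finishes the proof.\qed

\paragraph{The bound \eqref{eq:old}}
Following \citet{liu2019}, take $\zeta=\E_n[\wh\,\Qh\,\nabla\pi_\theta/\nu]$. Since $\norm{\nabla\pi_\theta/\nu}_2\le\gmax/\numin$, its bias is at most $(H\eps_w+\sigma\eps_Q)\gmax/\numin$ and its variance is at most $(H\sigma\gmax/\numin)^2/n$. Lemma~\ref{lem:ascent} gives \eqref{eq:old}.

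\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to take $d=1$, since the policies can ignore all other coordinates.

\paragraph{The MDPs}
The actions are $\pm1$ and $\nu$ is uniform. Fix $m\ge3$ and $\alpha_0\in[0,1]$, and let $\alpha_1=H^{-1/2}$ and $J=n^2$. The unknown parameters are $\chi\in\{\pm1\}^2$ and $\xi\in\{\pm1\}^J$. The state space consists of an absorbing sink and two copies, $i=1,2$, of a chain with layers $0,\dots,m$. Each state $s$ of a chain has a sign $y(s)$:
\begin{itemize}[nolistsep]
\item layer $0$ has one state, of sign $+1$;
\item layer $1$ has $2J$ states $(j,\varsigma)\in\{1,\dots,J\}\times\{\pm1\}$, of hidden sign $\xi_j\varsigma$;
\item each later layer has two states, labeled by their signs $\pm1$.
\end{itemize}
From a state $s$ in layer $k<m$ of copy $i$, action $a$ leads to a state $s'$ in the next layer of that copy with probability
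\[
\frac{1+\tau_k\,y(s)y(s')}{\text{size of layer }k+1},\qquad\tau_0=\alpha_0a,\quad\tau_1=\alpha_1\chi_i,\quad\tau_k=a\ \ (k\ge2).
\]
The next sign thus has mean $\tau_ky(s)$. Layer $m$ pays $(1+y(s))/2$ and leads to the sink. All other rewards are zero.

Let $\lambda=(1+\gamma)/2$. In each copy, $p_0$ puts mass $1/8$ on layer $0$ and spreads mass $\lambda^{k-1}/(16H)$ uniformly over each layer $k\ge1$. This totals at most $1/4$ per copy. The remaining mass, at least $1/2$, is on the sink.

\paragraph{Coverage}
Under any policy, the discounted mass $o_k$ of layer $k$ in one copy satisfies $o_0=1/(8H)$ and $o_k=\lambda^{k-1}/(16H^2)+\gamma o_{k-1}$. So $o_k=\lambda^k/(8H)$. Under $\nu$ this mass is uniform within the layer. Under any policy each state receives at most twice its uniform share, so $w^\pi\le2$.

If we start from $d^\nu$ instead of $p_0$, layer $k$ has discounted mass
\[
(1-\gamma)\sum_{l\le k}o_l\gamma^{k-l}\le\frac{(1-\gamma)o_k}{1-\gamma/\lambda}\le2o_k.
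\]
Each state again receives at most twice its share, and the sink has $d^\nu$-mass at least $1/2$. Hence $C=4$ is valid for all policies.

\paragraph{The evaluator}
The \emph{reference MDP} is obtained by setting $\alpha_0=\alpha_1=0$. It has the same $d^\nu$ and does not depend on $(\chi,\xi)$. On input $\pi$, our evaluator returns the ratio $w_\circ^\pi$ and the critic $Q_\circ^\pi$ of the reference MDP. Define
\[
\mu_0=\max_i\big|\E_\pi[a\mid\text{layer $0$ of copy }i]\big|,\qquad
\mu_2=\gamma^{-(m-2)}\max_i|V^\pi_{i,+}-V^\pi_{i,-}|,
\]
where $V^\pi_{i,\pm}$ are the values of the two states in layer $2$ of copy $i$. Both numbers are at most $1$. We claim that for every stationary $\pi$,
\begin{equation}\label{eq:oracle}
\norm{w^\pi-w_\circ^\pi}\le\alpha_0\mu_0/\sqrt H,\qquad\norm{Q^\pi-Q_\circ^\pi}\le\gamma^m\mu_2/H.
\end{equation}

For the ratio, an episode started uniformly in layer $1$ reaches a uniform state of layer $2$ in both MDPs, because actions in layer $1$ have no effect. The two MDPs coincide from layer $2$ onwards. So only episodes started in layer $0$ matter, and they contribute mass $\gamma^k/(8H)\le o_k$ to layer $k$. In layer $1$, their state probabilities differ from uniform by a relative amount of at most $\alpha_0\mu_0$. In layer $2$, each probability differs between the two MDPs by at most $\alpha_0\alpha_1\mu_0/2$, and the common later transitions cannot increase this difference. Hence $|w^\pi-w_\circ^\pi|$ is at most $\alpha_0\mu_0$ in layer $1$, at most $\alpha_0\alpha_1\mu_0$ in later layers, and zero elsewhere. Over both copies, these two regions have masses at most $1/(4H)$ and $1/2$. The first bound follows.

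For the critic, $Q^\pi=Q_\circ^\pi$ outside layers $0$ and $1$. In layer $1$ the difference is $\gamma\alpha_1\chi_iy(s)(V^\pi_{i,+}-V^\pi_{i,-})/2$, of size at most $\alpha_1\gamma^{m-1}\mu_2/2$. The reference value is constant on layer $1$ of each copy, so the same bound holds in layer $0$. These layers have total mass at most $1/(2H)$. Since $\gamma\ge1/2$, the second bound follows.

\paragraph{The return}
Suppose a policy chooses $a$ with probability $(1+a\bar a_{i,k})/2$ throughout layer $k$ of copy $i$. Episodes started in a layer $k\ge1$ then have mean sign zero at layer $m$. Multiplying mean signs along the episodes started in layer $0$ gives
\begin{equation}\label{eq:return}
R^\pi=\text{const}+\frac{\gamma^m\alpha_0}{16H^{3/2}}\sum_{i=1}^2\chi_i\,\bar a_{i,0}\prod_{k=2}^{m-1}\bar a_{i,k}.
\end{equation}
Let $\phi_1=\cos\omega\theta$ and $\phi_2=\sin\omega\theta$. We will choose policy classes, independent of $(\chi,\xi)$, for which
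\begin{equation}\label{eq:wave}
R^\theta=\text{const}(\chi)+B(\chi_1\phi_1+\chi_2\phi_2).
\end{equation}
This function is $L$-smooth if $2B\omega^2\le L$. For uniformly random $\chi$, its squared derivative has mean $B^2\omega^2$ at \emph{every} $\theta$.

\paragraph{The data do not reveal $\chi$}
Draw $\chi$ and $\xi$ uniformly and independently. Relative to the reference MDP, a sample has likelihood ratio
\[
\begin{cases}
1+\xi_j\,\alpha_0a\varsigma&\text{if $s$ is in layer $0$ and $s'=(j,\varsigma)$},\\
1+\xi_j\,\alpha_1\chi_i\varsigma\,y(s')&\text{if $s=(j,\varsigma)$ is in layer $1$ of copy $i$},\\
1&\text{otherwise.}
\end{cases}
\]
Let $\mathcal E$ be the event that the indices $j$ appearing in these ratios are distinct across the $n$ samples. In the reference MDP they are independent and uniform, so $\mathcal E$ has probability at least $1-n^2/(2J)=1/2$. On $\mathcal E$, the product of the ratios averages to $1$ over $\xi$, for each $\chi$. The evaluator does not depend on $(\chi,\xi)$, so $\hat\theta$ is a fixed function of the samples and the algorithm's randomness. Writing $\E_\circ$ for expectation in the reference MDP,
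\begin{equation}\label{eq:bayes}
\E_{\chi,\xi}\E\,|\nabla R^{\hat\theta}|^2\ge\E_\circ\big[\one_{\mathcal E}\,\E_\chi|\nabla R^{\hat\theta}|^2\big]\ge B^2\omega^2/2.
\end{equation}
Some fixed $(\chi,\xi)$ therefore satisfies the same bound. It remains to choose the parameters. In both cases the policies are uniform wherever they are not specified.

\paragraph{Part (a)}
Set $\alpha_0=\sqrt H\eps_w$, and let $m$ be the least integer with $\gamma^m\le H\eps_Q$. By \eqref{eq:oracle}, the evaluator is $(\eps_w,\eps_Q)$-accurate on all stationary policies. Since $H\eps_Q\le1/8$, $\gamma\ge1/2$ and $\log(1/\gamma)\le2/H$, we have
\[
m\ge3,\qquad\gamma^m\ge H\eps_Q/2,\qquad m\ge\frac H2\log\frac1{H\eps_Q}.
\]
Take $\bar a_{i,0}=1$ and $\bar a_{i,k}=((2+\phi_i)/3)^{1/(m-2)}$ for $2\le k<m$. By \eqref{eq:return}, equation \eqref{eq:wave} holds with $B=\gamma^m\eps_w/(48H)\ge\eps_w\eps_Q/96$. As $(2+\phi_i)/3\in[\frac13,1]$, the action probabilities have derivatives of size at most $\omega/(2(m-2))\le3\omega/(2m)$. So $\omega=\min\{\gmax m/2,\sqrt{L/(2B)}\}$ is admissible. Then \eqref{eq:bayes} gives the lower bound $\min\{B^2\gmax^2m^2/8,\ LB/4\}$, which proves (a).

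\paragraph{Part (b)}
Set $m=3$ and $\alpha_0=1$, and take
\[
(\bar a_{i,0},\bar a_{i,2})=
\begin{cases}
(\sqrt H\eps_w\phi_i,\ H\eps_Q)&\text{if }\eps_w\le\eps_Q,\\
(\sqrt H\eps_w,\ H\eps_Q\phi_i)&\text{otherwise.}
\end{cases}
\]
Every policy in this class has $\mu_0\le\sqrt H\eps_w$ and $\mu_2=\max_i|\bar a_{i,2}|\le H\eps_Q$. By \eqref{eq:oracle}, the evaluator is accurate on $\Pi_0$. Equation \eqref{eq:wave} holds with $B=\gamma^3\eps_w\eps_Q/16\ge\eps_w\eps_Q/128$. With $\eps_-=\min\{\eps_w,\eps_Q\}$, the action probabilities have derivatives of size at most $H\eps_-\omega/2$. So $\omega=\min\{2\gmax/(H\eps_-),\sqrt{L/(2B)}\}$ is admissible, and \eqref{eq:bayes} proves (b).\qed

\medskip
The separation between $\Pi_0$ and $\Pi_1$ survives a bound on the second derivatives of the policy. Fix $\gamma,L,\gmax$, let $\eps_w=\eps_Q=\eps$ be small, and take $\omega=\eps^{-1/2}$ in part (b). The second derivatives of the action probabilities are then at most $H/2$. Equation \eqref{eq:bayes} still gives $\Omega(\eps^3)$, which exceeds $\eps^4\log^2(1/\eps)$.

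\section{Details for Hard Example of OPPOSD}\label{app:example}

Let $s_1,s_2$ be absorbing, let $p_0$ and $\nu$ be uniform, and let $\pi_\theta(1|s)=(1+\sin\theta)/2$ on the actions $\{0,1\}$. For $\eps\in(0,1)$, set $r(s_1,1)=1$ and $r(s_2,0)=1-\eps$, and let the other rewards be zero. Then $w^\pi\equiv1$, $C=1$ and $\nabla R^\theta=\eps\cos\theta/4$. The expected OPPOSD update is
\[
\frac{\cos\theta}4\sum_s\wh(s)\big(\Qh(s,1)-\Qh(s,0)\big).
\]
The true differences $Q(s,1)-Q(s,0)$ are $1$ at $s_1$ and $-(1-\eps)$ at $s_2$. With an exact critic, the update vanishes for $\wh(s_1)=1-\eps$ and $\wh(s_2)=1$. With an exact ratio, it vanishes when the only critic error is $\Qh(s_1,1)=Q(s_1,1)-\eps$. In both cases the expected updates never leave $\theta=0$, where the squared gradient is $\eps^2/16$. In both cases $\delta=0$, so Theorem~\ref{thm:main} has no floor.

\end{document}
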